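# How many samples is the edge of stability worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahn et al. (2023) observed that a three-parameter ReLU network solves a sparse coding task in dimension $d$ better when it is trained with a large step size, and they connected this to the edge of stability. We ask whether the step size changes the *amount of data* that gradient descent needs. We prove that it does: with step size $\eta$, the sample complexity is $\min\{d,\eta^{-1/2}\}$ up to logarithmic factors. Stable step sizes need about $d$ samples however long they are run, because sampling noise creates barriers in the training loss. The instability carries the bias past these barriers. Constant step sizes reduce the requirement to about $\sqrt d$, and much larger constant steps kill every neuron. With a warm-up, polylogarithmically many samples and iterations suffice. The results concern the network itself, trained on its empirical loss, and the upper bound uses a vanishingly small perturbation of the gradient.

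## 1 Introduction

Can a step size substitute for data? We study this in the model where large step sizes were first tied to the learning of threshold neurons.

***Motivating example.*** A label $y\in\{\pm1\}$ and an index $j\in[d]$ are drawn uniformly, and we observe
$$\boldsymbol x=\lambda y\,\boldsymbol e_j+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(0,I_d).\tag{1}$$
Ahn et al. (2023) use gradient descent (GD) to train the network
$$f(\boldsymbol x)=a^-\sum_{i=1}^d\mathrm{ReLU}(-x_i+b)+a^+\sum_{i=1}^d\mathrm{ReLU}(x_i+b).\tag{2}$$
A negative bias $b$ removes the noise. In their experiments, large steps produce such a bias and improve test accuracy. Their explanation is a theorem about an approximation called the *mean model*: for $\eta>8\pi/d^2$, it enters the edge of stability (EoS) and its bias drops by a constant.

The mean model contains neither the signal nor the training set, so it does not determine accuracy. In fact, a bias of constant size still gives chance accuracy (Lemma 8). Moreover, (2) has only three parameters, so minimizing the training error succeeds with very few samples. One might therefore expect the step size to affect only the running time. We show that this expectation is wrong.

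### 1.1 Scope of this work

> **Q.** As a function of its step size, how many samples does GD need to learn (1) with the network (2)?

### 1.2 Our contributions

***A sample complexity law.*** We prove upper and lower bounds that match up to polylogarithmic factors (Theorems 1–3). In the table, $\ll$ denotes a polylogarithmic gap.

| Step size | Sample complexity |
|---|---|
| constant, $\eta=O(d^{-2})$ | $d$ |
| constant, $d^{-2}\ll\eta\ll d^{-1}$ | $\eta^{-1/2}$, down to $\sqrt d$ |
| constant, $d^{-1}\ll\eta\ll1$ | the network dies in two steps |
| warm-up to a peak $d^{-2}\ll\eta\ll1$ | $\eta^{-1/2}$, down to $\operatorname{polylog}d$ |

***An exponential statistical separation.*** For constant step sizes, the lower bound holds for exact GD at *all* times. On one and the same training set of polylogarithmic size, stable GD stays at chance forever, while GD with warm-up reaches vanishing test error.

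***The mechanism.*** The oscillations move the bias without any help from the signal. They remove all but about $\eta^{-1/2}$ noise coordinates, and samples are needed only for those that remain.

### 1.3 Related work

***Edge of stability.*** The EoS was documented by Cohen et al. (2021), and Damian et al. (2023) explain it by self-stabilization. Song and Yun (2023) and Gan (2026) develop the theory of two-parameter losses of the kind studied by Ahn et al. (2023). Nguyen et al. (2026) follow full large-step trajectories of a relative of (2) on three fixed points, including an absorbing dead region. Wu et al. (2024) and Cai et al. (2024) prove that large steps speed up optimization on separable data. These works do not determine sample complexity as a function of the step size.

***Effect of the step size on generalization.*** Li et al. (2019) and Lu et al. (2023) construct distributions on which SGD learns a feature with a large step and misses it with a small one. Qiao et al. (2024) bound the generalization error of stable minima of univariate networks. Mohtashami et al. (2022) give functions on which large steps avoid local minima.

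Closest in aim, Tsiolis et al. (2025) express the sample complexity of online algorithms for single-index models through their learning rates. There, samples are iterations, and the gain comes from nonlinear transformations of the label. We treat full-batch GD on a fixed training set, our gain comes from instability, and our lower bound allows unlimited passes over the data.

***Warm-up.*** Gilmer et al. (2021) and Kalra and Barkeshli (2024) observe that warm-up pushes training into flatter regions. Kosson et al. (2024) relate large early updates to dead ReLUs. Alimisis et al. (2025) and Liu et al. (2025) prove that warm-up improves convergence rates under generalized smoothness. Here it reduces the number of samples.

## 2 The sample complexity of the ReLU network

### 2.1 Basic properties and assumptions

***Basic properties.*** Let $\ell(x)=\log(1+e^{-x})$, and let $\hat{\mathbb E}$ denote the average over $n$ independent samples. The training loss and the test error are
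$$L=\hat{\mathbb E}\,\ell(yf(\boldsymbol x)),\qquad \mathrm{err}=\mathbb P(yf<0)+\tfrac12\mathbb P(f=0).$$
We use the coordinates
$$u=\tfrac12(a^++a^-),\quad w=\tfrac12(a^+-a^-),\quad\tau=-b,\qquad a=(u,w),\quad\theta=(u,w,\tau).$$
The vector $\boldsymbol z=y\boldsymbol x$ is independent of $y$, and by symmetry we may take $j=1$. Define the even and odd functions
$$s(z)=(z-\tau)_++(-z-\tau)_+,\qquad q(z)=(z-\tau)_+-(-z-\tau)_+,$$
and put $S=\sum_is(z_i)$ and $Q=\sum_iq(z_i)$. We write $s',q',S',Q'$ for their derivatives **with respect to $b$**, taking $\mathrm{ReLU}'(0)=0$. The margin is $M=yf=yuS+wQ$, and
$$\partial_uL=\hat{\mathbb E}[\ell'(M)yS],\quad \partial_wL=\hat{\mathbb E}[\ell'(M)Q],\quad -\partial_\tau L=\hat{\mathbb E}[\ell'(M)(yuS'+wQ')].\tag{3}$$
A GD step in the original parameters becomes
$$a\leftarrow a-\tfrac{\eta_t}2\nabla_aL,\qquad\tau\leftarrow\tau-\eta_t\,\partial_\tau L.\tag{4}$$

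***Assumptions.*** Let $d\to\infty$, $\Lambda=\log d$, and $\varepsilon=\Lambda^{-K}$, where $K$ is a sufficiently large absolute constant.

- **(A1)** We have $0\le\lambda\le\Lambda$ and $\varepsilon^{-6}\le n\le d^2$. The initialization satisfies $b_0=0$ and $|a_0^\pm|\le\Lambda/d$.
- **(A2)** For a peak step size $0<\eta\le\varepsilon^{12}$, the schedule is $\eta_t=\min\{\eta,\ \varepsilon^2(1+\varepsilon^3)^t/d\}$.
- **(A3)** We add to the gradient at time $t$ an independent vector, uniform in the ball of radius $\sigma/(t+1)^2$, where $0\le\sigma\le d^{-10}$.

For $\eta\le\varepsilon^2/d$, the schedule is constant. For larger $\eta$, it begins with a warm-up of polylogarithmic length. The case $\sigma=0$ is exact GD. Throughout,
$$N=\min\{d,\eta^{-1/2}\}.$$

### 2.2 Two regimes depending on the sample size

This subsection is informal. The number of noise coordinates that pass the threshold is measured by
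$$G(\tau)=1+d\,\mathbb P(\xi>\tau),\qquad\xi\sim\mathcal N(0,1).$$
Typically $S\approx G$ and $|Q|\approx\sqrt G$, so the sharpness near $a=0$ is about $G^2$. While $\eta G^2\gg1$, the weight $u$ oscillates and pushes $\tau$ upward. This phase ends at $G\approx N$.

The weights then settle, and $\tau$ moves so as to increase $(\hat{\mathbb E}Q)^2/\mathbb EQ^2$. The average $\hat{\mathbb E}Q$ consists of a signal of logarithmic size and a sampling error of size $\sqrt{G/n}$.

1. ***Trapped regime.*** If $n\ll N$, the sampling error dominates. The force on $\tau$ has a nearly independent random sign at each scale of $G$, and one wrong sign stops GD.
2. ***Learning regime.*** If $n\gg N$, the signal dominates at all the remaining scales, and $\tau$ advances until the network classifies well.

Finally, an oscillation has amplitude about $\eta G$ and moves $\tau$ by about $(\eta G)^2$. An initial step size $\eta\gg1/d$ therefore throws the threshold beyond all the data. Warm-up avoids this, since $G$ falls while $\eta_t$ rises.

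### 2.3 Results

**Theorem 1** (trapped regime; see Appendix C). *Assume (A1)–(A3) and $n\le\varepsilon^4N$.*

*(a) If $\eta\le\varepsilon^2/d$, then with probability $1-o(1)$,*
$$\inf_{t\ge0}\ \mathrm{err}(\theta_t)\ge\tfrac12-o(1).$$
*This includes $\sigma=0$, and it remains true for every sequence of step sizes in $(0,\eta]$.*

*(b) For every $\eta\le\varepsilon^{12}$, if $\sigma\ge e^{-\Lambda^2}$, the same holds with the infimum taken over $t\le e^{\Lambda^2}$.*

**Theorem 2** (learning regime; see Appendix D). *Assume (A1)–(A3), $\sigma\ge e^{-\Lambda^2}$, and $\lambda-\sqrt{2\log d}\to\infty$. If $n\ge\varepsilon^{-2}N$, then*
$$\min_{t\le N/(\varepsilon\eta)}\mathrm{err}(\theta_t)\to0\quad\text{in probability}.$$
*In particular, for $\eta=\varepsilon^{12}$ it suffices to use $\varepsilon^{-8}$ samples and $\varepsilon^{-19}$ iterations.*

**Theorem 3** (no warm-up; see Appendix B.4). *Assume (A1) and $|a_0^++a_0^-|\ge1/(d\Lambda)$. Run exact GD with a constant step size $\eta\in[1/(\varepsilon d),\varepsilon]$. With probability $1-o(1)$, we have $\theta_t=\theta_2$ for all $t\ge2$, and $\mathrm{err}(\theta_2)=\frac12+o(1)$.*

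***Remarks on the assumptions.*** The level $\sqrt{2\log d}$ is where the signal coordinate begins to exceed all the noise coordinates (Donoho and Johnstone, 1994). The perturbation serves only to prevent GD from resting on an unstable equilibrium. Ahn et al. exclude this event by assumption and suggest the same remedy. Theorem 1 holds with the same perturbation, so the perturbation does not account for the separation.

***Selecting the iterate.*** On $n$ inputs, the $\tau$-axis splits into at most $2nd+1$ intervals, on each of which the outputs are quadratic polynomials in $\theta$. The network thus realizes $\operatorname{poly}(n,d)$ sign patterns. By the Vapnik–Chervonenkis inequality, training and test errors differ by $O(\sqrt{\Lambda/n})$ uniformly in $\theta$, with high probability. Hence one can output the iterate of least training error in Theorem 2. For the same reason, the trapped iterates of Theorem 1 are at chance on the training set too.

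## 3 Conclusion

For the network (2), the edge of stability has a definite value in samples. Above the stability threshold, learning is governed by the product $n\sqrt\eta$. Several questions remain.

- ***The critical windows.*** We have not optimized logarithmic factors. Our results do not cover $n$ within such factors of $N$, or constant step sizes within such factors of $1/d$.
- ***Exact GD.*** A random initialization may be able to replace the perturbation in Theorem 2.
- ***An unknown basis.*** It would be interesting to find the corresponding law when the first-layer weights are also trained.

## References

- K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, Y. Zhang (2023). Learning threshold neurons via the "edge of stability". NeurIPS; arXiv:2212.07469.
- F. Alimisis, R. Islamov, A. Lucchi (2025). Why do we need warm-up? A theoretical perspective. arXiv:2510.03164.
- Y. Cai, J. Wu, S. Mei, M. Lindsey, P. Bartlett (2024). Large stepsize gradient descent for non-homogeneous two-layer networks. arXiv:2406.08654.
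- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. ICLR.
- A. Damian, E. Nichani, J. Lee (2023). Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR.
- D. Donoho, I. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. Biometrika 81.
- E. Gan (2026). Product-stability: provable convergence for gradient descent on the edge of stability. arXiv:2604.02653.
- J. Gilmer et al. (2021). A loss curvature perspective on training instability in deep learning. arXiv:2110.04369.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan (2017). How to escape saddle points efficiently. ICML.
- D. Kalra, M. Barkeshli (2024). Why warmup the learning rate? arXiv:2406.09405.
- A. Kosson, B. Messmer, M. Jaggi (2024). Analyzing & reducing the need for learning rate warmup in GPT training. arXiv:2410.23922.
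- Y. Li, C. Wei, T. Ma (2019). Towards explaining the regularization effect of initial large learning rate in training neural networks. NeurIPS.
- Y. Liu, Y. Ge, R. Pan, K. An, T. Zhang (2025). Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972.
- M. Lu, B. Wu, X. Yang, D. Zou (2023). Benign oscillation of stochastic gradient descent with large learning rates. arXiv:2310.17074.
- S. Mei, Y. Bai, A. Montanari (2018). The landscape of empirical risk for nonconvex losses. Annals of Statistics 46.
- A. Mohtashami, M. Jaggi, S. Stich (2022). Special properties of gradient descent with large learning rates. arXiv:2205.15142.
- Q. Nguyen, R. Yadav, P. Mody, M. Schmidt (2026). A minimal ReLU classifier on non-linearly separable data. arXiv:2610.23007.
- D. Qiao, K. Zhang, E. Singh, D. Soudry, Y.-X. Wang (2024). Stable minima cannot overfit in univariate ReLU networks. NeurIPS.
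- M. Song, C. Yun (2023). Trajectory alignment: understanding the edge of stability phenomenon via bifurcation theory. NeurIPS.
- K. Tsiolis, A. Mousavi-Hosseini, M. Erdogdu (2025). From information to generative exponent: learning rate induces phase transitions in SGD. arXiv:2510.21020.
- J. Wu, P. Bartlett, M. Telgarsky, B. Yu (2024). Large stepsize gradient descent for logistic loss. arXiv:2402.15926.

# Appendix

## A Estimates on the loss

***Conventions.*** We write $A\lesssim B$ if $A\le\Lambda^CB$, and $\tilde O(B)$ for a quantity whose absolute value is $\lesssim B$. The constants $C$ are absolute and **independent of $K$**. Only finitely many occur, so we take $K$ large enough that every positive power of $\varepsilon$ used below outweighs them. The symbols $O$ and $o$ have their usual meaning.

We write $\Delta$ for the change in one step, and $G_t=G(\tau_t)$. Set
$$\mathcal B=\{|u|,|w|\le1,\ |\tau|\le3\Lambda\},\qquad \rho=\|a\|_\tau=|u|G+|w|\sqrt G,$$
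$$\delta=n^{-1/2}+G^{-1/2},\qquad\psi(r)=\min\{r,r^2\}.$$
The Euclidean norm is $|a|$.

The perturbation changes the gradient by $O(d^{-10})$. The one-step inequalities below have an error term or a margin of at least $d^{-5}\eta_t$, which absorbs it. We mention it only in the two places where it matters: the end of Lemma 4, and Lemma 5.

Gaussian tail estimates give the following facts.

- We have $0\le-\partial_\tau\log G=O(\sqrt\Lambda)$. So $G$ changes by a factor $1+o(1)$ over intervals of length $O(1/\Lambda)$.
- If $\tau\ge-1$ and $G\ge2$, then $-\partial_\tau\log G$ is at least a positive constant.
- For $|\tau|\le3\Lambda$ and $\phi\in\{s,s',q,q'\}$, we have $d\,\mathbb E[|\phi(\xi)|+\phi(\xi)^2]\lesssim G$. If also $G\ge2$, then $d\,\mathbb Es(\xi)$, $d\,\mathbb Es'(\xi)$ and $d\,\mathbb Eq(\xi)^2$ are $\gtrsim G$.

Since $q$ and $q'$ are odd, $|\mathbb EQ|,|\mathbb EQ'|\lesssim1$.

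### A.1 Concentration

We compare empirical and population gradients uniformly, in the spirit of Mei et al. (2018). Let
$$\mathcal F=\{yS/G,\ yS'/G,\ Q/\sqrt G,\ Q'/\sqrt G\}.$$
A *kink* is one of the $2nd$ numbers $\pm z_i$ given by the training set.

**Lemma 1** (concentration). *With probability $1-o(1)$, all kinks lie in $[-2\Lambda,2\Lambda]$, and the following hold for all $\theta\in\mathcal B$, $|\tau'-\tau|\le1/\Lambda$, and $F,\tilde F\in\mathcal F$.*

*(a) At every training point, each of $S,S',Q,Q'$ is within $\tilde O(\sqrt G)$ of its mean. In particular, $|F|\lesssim1$.*

*(b) $|(\hat{\mathbb E}-\mathbb E)W|\lesssim n^{-1/2}$ for $W\in\{F,\ F\tilde F,\ \ell'(M)F\}$.*

*(c) Let $\omega=|\tau-\tau'|^{1/2}+G^{-1/2}$. Then $|F_\tau-F_{\tau'}|\lesssim\omega$ at every training point, and $|(\hat{\mathbb E}-\mathbb E)(F_\tau-F_{\tau'})|\lesssim\omega n^{-1/2}$.*

*(d) The number of kinks between $\tau$ and $\tau'$ is $\lesssim1+nG|\tau-\tau'|$.*

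*Proof.* First fix the parameters. Each exceptional event in this paragraph has probability $e^{-\Omega(\Lambda^2)}$, so truncating on it changes expectations by less than any power of $1/d$. Truncate each $z_i$ at $\pm2\Lambda$. Then $S,S',Q,Q'$ are sums of independent terms of size $O(\Lambda)$, with total variance $\lesssim G$. Bernstein's inequality gives (a). Their increments have variance $\lesssim1+G|\tau-\tau'|$. The means of the increments are $\tilde O(G|\tau-\tau'|)$ for $S,S'$, and $\tilde O(1)$ for $Q,Q'$. Bernstein's inequality therefore gives the pointwise bound in (c). Hoeffding's inequality, applied after truncation at these pointwise bounds, gives (b) and the rest of (c). A Chernoff bound gives (d).

Now take a union bound over a grid of mesh $d^{-20}$. All the expectations, and the sample values of $S,Q,\ell'(M)$, are $d^3$-Lipschitz in the parameters. There are at most $2d^3$ kinks, so with probability $1-o(1)$ no two lie within $d^{-20}$ of each other. Rounding $\tau$ to the grid then changes $S'$ and $Q'$ at no more than one training point, and by at most one. These errors are within the stated bounds. ∎

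We work on this event from now on. By (3), on $\mathcal B$,
$$|\partial_uL|\lesssim G,\qquad|\partial_wL|\lesssim\sqrt G,\qquad|\partial_\tau L|\lesssim\rho.\tag{5}$$
In particular, a step with $\eta_tG_t\le\varepsilon$ has length $\tilde O(\varepsilon)$ and changes $G$ by a factor $1+o(1)$.

### A.2 The population gradient

Define the signal terms $\nu=\mathbb E[|\ell'(M)|\,q(z_1)]$ and $\nu'=\mathbb E[|\ell'(M)|\,q'(z_1)]$. On $\mathcal B$ they satisfy $|\nu|\lesssim1$ and $|\nu'|\le1$.

**Lemma 2** (signs). *On $\mathcal B$, both $\mathbb E[\ell'(M)yuS]$ and $\mathbb E[\ell'(M)yuS']$ are nonnegative. Moreover,*
$$\mathbb E[\ell'(M)Q]=Bw-\nu,\qquad\mathbb E[\ell'(M)Q']=B'w-\nu',$$
*where $0\le B\lesssim G$ and $B'\ge0$. If $\tau\ge-1$, then $B'\ge c_0B$ for an absolute constant $c_0\in(0,1]$.*

*Proof.* The first claim follows by averaging over $y$, because $\ell'$ is increasing and $S,S'\ge0$.

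Next, consider the noise coordinate $z_2$, and let $M_{-2}$ be the margin without it. For $r\ge0$, put
$$H(r)=\frac12\int_{-1}^1\mathbb E\,\ell''\big(M_{-2}+yu\,s(r)+v\,w\,q(r)\big)\,dv\in(0,\tfrac14].$$
Averaging over the sign of $z_2$ gives the two formulas, with
$$B=(d-1)\,\mathbb E[(q^2H)(|\xi|)],\qquad B'=(d-1)\,\mathbb E[(qq'H)(|\xi|)].$$
Here $q(r)\ge0$ and $q'(r)=\mathbf 1\{r>|\tau|\}$ almost everywhere.

Since $|(\log\ell'')'|\le1$, the function $\log H$ is $3$-Lipschitz. For $\tau\in[-1,0]$, both $B$ and $B'$ are therefore within constant factors of $dH(0)$. For $\tau\ge0$, substituting $r=\tau+x$ gives
$$\frac B{B'}\le\frac{\int_0^\infty x^2e^{3x-\tau x-x^2/2}\,dx}{\int_0^\infty x\,e^{-3x-\tau x-x^2/2}\,dx}.$$
The right side is continuous in $\tau$ and is $O(1/\tau)$ at infinity, so it is bounded. ∎

### A.3 Quiet and loud points

By Lemma 1(a), we can fix $\rho_*=\Lambda^{-C}$ so that $\rho\le2\rho_*$ implies $|M|\le1$ on the training set. Call $\theta$ *quiet* if $\rho\le\rho_*$, and *loud* otherwise. A step is quiet or loud according to its starting point. Put
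$$X=u\,\partial_uL,\qquad Y=w\,\partial_wL,\qquad Z=-\partial_\tau L.$$

**Lemma 3** (loud steps raise the threshold). *Let $\theta\in\mathcal B$ and $G\ge1/(2\varepsilon)$.*

*(a) If $\|a^\circ\|_\tau\le\rho_*$, then*
$$\langle a-a^\circ,\nabla_aL(a,\tau)-\nabla_aL(a^\circ,\tau)\rangle\gtrsim\psi(\|a-a^\circ\|_\tau).$$
*In particular, $X+Y\ge\Lambda^{-C}\psi(\rho)-\tilde O(\delta\rho)$.*

*(b) Each of $X,Y,Z$ is at least $-\tilde O(\delta\rho)$.*

*(c) At a loud point, $X+Y\gtrsim\rho$ and $Y+Z\gtrsim\rho$. If also $\tau\ge-1$, then $Z\gtrsim\rho$.*

*Proof.* The loss is convex in $a$. Since $\mathbb E[ySQ]=0$, Lemma 1(b) gives $\hat{\mathbb E}(v_1yS+v_2Q)^2\gtrsim\|v\|_\tau^2$ for all $v\in\mathbb R^2$. Hence
$$v^\top\nabla_a^2L\,v\gtrsim\|v\|_\tau^2\quad\text{whenever }\rho\le2\rho_*.\tag{6}$$
Integrating along the segment from $a^\circ$ to $a$ proves the first claim in (a). For the second, take $a^\circ=0$ and use $\nabla_aL(0,\tau)=-\frac12\hat{\mathbb E}(yS,Q)$.

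Let $\gamma=\mathbb ES'/\mathbb ES$, so that $1\lesssim\gamma\lesssim1$. By Lemma 1(a), $|S'-\gamma S|\lesssim\sqrt G$ on the training set. Thus
$$Z=\gamma X+w\,\hat{\mathbb E}[\ell'(M)Q']+\tilde O(|u|\sqrt G).\tag{7}$$
Lemmas 1(b) and 2 now give
$$X\ge-\tilde O(\delta\rho),\qquad\partial_wL=Bw+\tilde O(\delta\sqrt G),\qquad Z=\gamma X+B'w^2+\tilde O(\delta\rho).\tag{8}$$
This proves (b). Since $\delta=O(\sqrt\varepsilon)$, part (a) gives $X+Y\gtrsim\rho$ at loud points. By (8),
$$Y+Z\ge\min\{\gamma,1\}(X+Y)-\tilde O(\delta\rho).$$
For $\tau\ge-1$, (8) likewise gives $Z\ge\min\{\gamma,c_0\}(X+Y)-\tilde O(\delta\rho)$. ∎

## B Proofs for the EoS phase

### B.1 The weights stay small

**Lemma 4** (small weights). *If $G_k\ge1/\varepsilon$ and $\eta_kG_k\le\varepsilon$ for all $k<t$, then $\theta_t\in\mathcal B$ and $|a_t|\lesssim\varepsilon^{1/4}$.*

*Proof.* By induction, we may assume that the earlier iterates lie in $\mathcal B$.

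*The weight $w$.* By (4) and (5), $\Delta(w^2)\le\eta_k(-Y+\tilde O(\varepsilon))$. Let $\vartheta=\Lambda^C\sqrt\varepsilon$ with $C$ large. At a loud point, Lemma 3 gives
$$Y+\vartheta Z=(1-\vartheta)Y+\vartheta(Y+Z)\ge\sqrt\varepsilon.$$
So $w^2-\vartheta\tau$ decreases in every loud step. A run of loud steps begins at time $0$ or just after a quiet step, and hence with $|w|\lesssim\sqrt\varepsilon$. During the run, $\tau$ changes by $O(\Lambda)$. Therefore $w_t^2\lesssim\sqrt\varepsilon$.

*The weight $u$.* If $|u|\ge\varepsilon^{1/4}$, then $\rho\ge\varepsilon^{-1/4}\sqrt G$, whereas $|Y|\lesssim\sqrt G$. Lemma 3(c) gives $X\gtrsim\rho$, so $u$ moves toward zero. Steps have length $\tilde O(\varepsilon)$, so $|u_t|\le2\varepsilon^{1/4}$.

*The threshold.* The bound $G_{t-1}\ge1/\varepsilon$ implies $\tau_t\le\sqrt{2\Lambda}$. For the other direction we use the balance identity of Ahn et al. (2023). When $b>2\Lambda$, we have $S=2db$ and $Q'=0$ on the training set. With $g=\hat{\mathbb E}[y\ell'(M)]$, an exact step sends $(u,b)$ to $(u-\eta_kdgb,\ b-2\eta_kdgu)$. It multiplies $b^2-2u^2$ by $1-2\eta_k^2d^2g^2\in[0,1]$. The perturbations are summable and add $o(1)$ in total. Hence $b_t^2\le(2\Lambda+1)^2+3\le9\Lambda^2$. ∎

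### B.2 Unstable iterates do not stay quiet

Let $h=\lceil\Lambda^3\rceil$, and define
$$U_t=\{\theta:\ \rho\le\rho_*,\ \ |\tau|\le2\Lambda,\ \ \eta_tG\le\varepsilon,\ \ \eta_tG^2\ge1/\varepsilon\}.$$
As in Jin et al. (2017), we bound the volume of the set of points that fail to escape. Their coupling argument needs a smooth loss, so we count preimages instead.

**Lemma 5** (escape). *If $\sigma\ge e^{-\Lambda^2}$, then with probability $1-o(1)$ there is no $t\le e^{\Lambda^2}$ such that $\theta_k\in U_k$ for all $t<k\le t+h$.*

*Proof.* Let $T$ be the map (4) at time $k$. On $U_k$ we have $G\ge\varepsilon^{-2}$. Away from the kinks,
$$\nabla^2L=\hat{\mathbb E}\big[\ell''(M)\nabla M\nabla M^\top+\ell'(M)\nabla^2M\big].$$
When $\rho\le2\rho_*$, (6) and Lemma 1(a) give three bounds:

- the $uu$ entry is $\gtrsim G^2$;
- the other entries in its row and column are $\tilde O(G^{3/2})$;
- the remaining block is $\tilde O(G)$.

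So the Jacobian $J$ of $T$ satisfies $|J_{uu}|\gtrsim\eta_kG^2$, and the Schur complement of $J_{uu}$ is $I_2+\tilde O(\eta_kG)=I_2+\tilde O(\varepsilon)$. In particular, $|\det J|\gtrsim1/\varepsilon$.

Suppose that $T\theta=T\theta'$, where $\theta,\theta'\in U_k$ lie off the kinks and have $m$ kinks between them. By (5), $|\tau-\tau'|\lesssim\eta_k$. Along the segment joining them, $G$ is therefore nearly constant and $\rho\le2\rho_*$. At a kink, $\nabla_aL$ is continuous and $\partial_\tau L$ jumps by at most $2/n$. Integrating along the segment gives
$$\bar J(\theta-\theta')=(0,0,v)^\top,\qquad|v|\le2\eta_km/n,$$
where $\bar J$ is the averaged Jacobian. The three Hessian bounds survive averaging, so $\bar J$ satisfies the same Schur complement estimate. Thus $m=0$ forces $\theta=\theta'$, and in general $|\tau-\tau'|\le4\eta_km/n$. Lemma 1(d) then gives $m\lesssim1+\varepsilon m$, that is, $m\lesssim1$.

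It follows that each point has $\tilde O(1)$ preimages in $U_k$ off the kinks. By the area formula, every Borel set $E$ satisfies
$$\operatorname{vol}(U_k\cap T^{-1}E)\le\tilde O(\varepsilon)\operatorname{vol}(E)\le\tfrac12\operatorname{vol}(E).$$

Fix $t$, and condition on the data and on all perturbations except the one at time $t$. The values of $\theta_{t+1}$ that lead to the event in the statement have volume $O(2^{-h}\Lambda)$. If $U_{t+1}$ is nonempty, then $\eta_t\ge d^{-2}$, so the density of $\theta_{t+1}$ is at most $e^{10\Lambda^2}$. A union bound over $t$ finishes the proof. ∎

### B.3 Reaching the edge

Let $G_*=(\varepsilon\eta)^{-1/2}$, so that $G_*\ge\varepsilon^{-6}$ and $\eta G_*\le\varepsilon^5$. Define
$$t_1=\inf\{t:G_t\le G_*\},\qquad t_2=\inf\{t:G_t<1/\varepsilon\}.$$
The warm-up ends at the first time $t_{\rm w}$ with $\eta_t=\eta$, and $t_{\rm w}\lesssim\varepsilon^{-3}$.

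**Proposition 6** (EoS phase). *Let $\sigma\ge e^{-\Lambda^2}$. With probability $1-o(1)$, we have $t_1\lesssim1/\eta$, and $\eta_tG_t\le\varepsilon$ for all $t\le\min\{t_2,e^{\Lambda^2}\}$. Moreover, $t_1\le e^{\Lambda^2}$.*

*Proof.* If $G_0\le G_*$, then $t_1=0$, and the claim follows from $G\le2G_0$. Otherwise $\eta\ge d^{-2}$, and $G(\tau_*)=G_*$ for some $\tau_*>0$. On the event of Lemma 5, we prove by induction on $t$ that
$$\text{(i)}\ \ \tau_t\ge\min\{\tau_j,\tau_*\}-1/\Lambda\ \text{ for all }j\le t,\qquad\text{(ii)}\ \ \eta_tG_t\le\varepsilon.$$
Assume both hold before time $t$. Lemmas 3 and 4 then apply at all $k<t$, with $\tau_k\ge-1$. They show that
$$\Delta\tau\ge-\tilde O(\sqrt\varepsilon\,\eta_k)\ \text{ in quiet steps},\qquad\Delta\tau\gtrsim\eta_k\rho_k\ \text{ in loud steps}.\tag{9}$$

*Proof of (i).* Consider $h+1$ consecutive steps after the warm-up, each starting below $\tau_*$. By Lemma 5, one of them is loud. By (9), the block raises $\tau$ by $\gtrsim\eta$.

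Now start from the last time in $[j,t]$ at which $\tau\ge\min\{\tau_j,\tau_*\}$. All later iterates lie below $\tau_*$. Only the first step, the warm-up steps and one incomplete block can contribute a loss. That loss is $\lesssim\eta(t_{\rm w}+h)\lesssim\varepsilon^9$, which proves (i).

*Proof of (ii).* If $t\ge t_1$, then (i) gives $G_t\le2G_*$, which suffices. Let $t<t_1$. By (i), it is enough to prove $\eta_kG_k\le\varepsilon/2$ for $k\le\min\{t,t_{\rm w}\}$. At these times $\delta\le2\varepsilon^3$, and $G_k\le2G_j$ for $j\le k$. By (8), $|w_{j+1}|\le|w_j|+\tilde O(\varepsilon^3\eta_j\sqrt{G_j})$, so
$$|w_k|\sqrt{G_k}\lesssim d^{-1/2}+\varepsilon^3\sum_{j<k}\eta_jG_j\lesssim\varepsilon.$$
Thus $|Y|\lesssim\varepsilon$. At a loud point, Lemma 3(c) therefore gives $X\gtrsim\rho$, and hence $|\partial_uL|\gtrsim G$.

Consider $h+2$ consecutive steps in this range, each with $\eta_kG_k\ge\varepsilon/4$. They satisfy $\eta_kG_k^2\ge1/\varepsilon$, so one of the first $h+1$ is loud. That step moves $u$ by $\gtrsim\varepsilon$, so one of its endpoints has $\rho\gtrsim\varepsilon G$. By (9), the step from this endpoint raises $\tau$ by $\gtrsim\varepsilon^2$. Over the block, $\log G$ falls by $\gtrsim\varepsilon^2$, while $\log\eta_k$ rises by $\tilde O(\varepsilon^3)$.

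So $\eta_kG_k$ decreases across every such block. It starts below $\varepsilon^2$, and by (9) it grows by a factor of at most $1+\tilde O(\varepsilon^3)$ per step. It therefore never exceeds $\varepsilon/2$.

Finally, the block estimate in the proof of (i) gives $t_1\lesssim t_{\rm w}+1/\eta\lesssim1/\eta\le d^2$. ∎

### B.4 Proof of Theorem 3

At initialization, $1\lesssim\rho\lesssim1$ and $|Y|\lesssim d^{-1/2}$. Lemma 3(a) gives $X\gtrsim1$, so $|\partial_uL|\gtrsim d$. Together with (5), this yields
$$|u_1|\gtrsim\eta d,\qquad|w_1|\lesssim\eta\sqrt d,\qquad|\tau_1|\lesssim\varepsilon.$$
Lemma 1(a) involves only $\tau$, so it applies at $\theta_1$. On the training set, $|u_1|S$ and $|u_1|S'$ are $\gtrsim\eta d^2$, while $w_1Q$ and $w_1Q'$ are $\tilde O(\eta d)$.

With probability $1-o(1)$, each label occurs at least $n/3$ times. Samples with $yu_1<0$ have $\ell'(M)\le-\frac12$, and the others have $|\ell'(M)|\le e^{-d}$. By (3), $Z\gtrsim\eta d^2$, so $\tau_2\gtrsim\varepsilon^{-2}$. Now $\tau_2$ exceeds every kink, so the gradient is zero and GD stops. A fresh sample has $f=0$ with probability $1-o(1)$. ∎

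## C Proofs for the trapped regime

### C.1 Sampling noise creates a barrier

**Lemma 7** (barrier). *Let $n\le\varepsilon^4N$. With probability $1-o(1)$, there is $\tau^\circ>0$ with $n\varepsilon^{-2}\le G(\tau^\circ)\le\varepsilon N$ such that the minimizer $a^\circ$ of $L(\cdot,\tau^\circ)$ satisfies*
$$\|a^\circ\|_{\tau^\circ}\lesssim n^{-1/2},\qquad-Z(a^\circ,\tau^\circ)\gtrsim1/n.$$

*Proof.* Fix an integer $J$. For $j\le J$, define $\tau^{(j)}$ by $G(\tau^{(j)})=n\varepsilon^{-2}(\log\Lambda)^j$. These values lie in the required range, and $\tau^{(j)}\to\infty$. At these thresholds, $\delta=(1+o(1))n^{-1/2}$ and $G^{-1/2}\le\varepsilon\delta$.

*A central limit theorem.* Put $\kappa=\mathbb E[(qq')(\xi)]/\mathbb E[q(\xi)^2]$ and $R=Q'-\kappa Q$. Let $p_j=\mathbb P(|\xi|>\tau^{(j)})$. Conditionally on $|\xi|>\tau$, the variable $\tau(|\xi|-\tau)$ converges with all moments to a standard exponential $\mathcal E$ as $\tau\to\infty$. Hence $\kappa/\tau\to\frac12$, and $(\tau q,\ q'-\kappa q)$ converges conditionally to $\pm(\mathcal E,\ 1-\mathcal E/2)$.

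Normalize the $2J$ odd functions $q$ and $q'-\kappa q$ to have unit variance. The two at level $j$ are orthogonal, are supported on a set of probability $p_j$, and have fourth moments $O(1/p_j)$. By Hölder's inequality, the correlations between levels $i<j$ are $O((p_i/p_j)^{1/4})=o(1)$. Since $ndp_j\to\infty$, Lyapunov's theorem applies. The normalized sums of these functions over all $n(d-1)$ noise coordinates converge to $2J$ independent standard Gaussians.

With probability at least $1-(1-\mathbb P(\xi>1)^2)^J-o(1)$, both sums exceed $1$ at some level. Call that threshold $\tau^\circ$. The signal coordinates contribute only $\tilde O(1)=\tilde O(\varepsilon\delta\sqrt G)$ to the averages, so
$$\hat{\mathbb E}Q\gtrsim\delta\sqrt G,\qquad\hat{\mathbb E}R\gtrsim\delta\sqrt G.\tag{10}$$
The implied constants do not depend on $J$, and $J$ is arbitrary. So such a $\tau^\circ$ exists with probability $1-o(1)$.

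*The force at $\tau^\circ$.* By Lemma 3(a), the minimizer $a^\circ$ exists and has $\rho\lesssim\delta$. Expand $\ell'(M)=-\frac12+\frac M4+O(|M|^3)$ there. For $W\in\{Q,R\}$ we have $\mathbb E[ySW]=0$, so Lemma 1 gives
$$\hat{\mathbb E}[\ell'(M)W]=-\tfrac12\hat{\mathbb E}W+\tfrac14w^\circ\,\mathbb E[QW]+\tilde O(\delta^2\sqrt G).$$
For $W=Q$ the left side vanishes, so (10) gives $w^\circ\gtrsim\delta/\sqrt G$. For $W=R$, the choice of $\kappa$ gives $\mathbb E[QR]=\tilde O(1)$. Hence
$$-\hat{\mathbb E}[\ell'(M)Q']=-\hat{\mathbb E}[\ell'(M)R]\gtrsim\delta\sqrt G.$$
In (7) we have $X=0$ and $|u^\circ|\sqrt G\lesssim\varepsilon\delta^2$. Therefore $-Z\gtrsim\delta^2$. ∎

### C.2 Low thresholds give chance accuracy

**Lemma 8.** *Uniformly over $a\in\mathbb R^2$ and $|\tau|\le3\Lambda$ with $G\ge1/\varepsilon$, we have $\mathrm{err}=\frac12+o(1)$.*

*Proof.* Condition on $z_1$ and on all the $|z_i|$. Then $M_0=M-wq(z_1)$ is symmetric, which settles the case $w=0$. For $w\ne0$, the conditional error differs from $\frac12$ by at most $\mathbb P(|M_0|\le|wq(z_1)|)$. By the Berry–Esseen theorem, applied to the signs of $z_2,\dots,z_d$, this probability is
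$$O\Big(\max_i|q(z_i)|\Big/\big(\textstyle\sum_{i\ge2}q(z_i)^2\big)^{1/2}\Big).$$
By Bernstein's inequality, the ratio is $\lesssim G^{-1/2}$ outside an event of probability $o(1)$. ∎

### C.3 Proof of Theorem 1

Take $(a^\circ,\tau^\circ)$ from Lemma 7, and let $I=[\tau^\circ,\tau^\circ+\varepsilon^{1/4}]$. We show that GD does not cross $I$. Lemma 8 then gives the theorem.

Before a crossing, $G_t\ge1/\varepsilon$. Also $\eta_tG_t\le\varepsilon$: this is immediate in case (a), and follows from Proposition 6 in case (b). By Lemma 4, $\theta_t\in\mathcal B$ and $|a_t|^2\lesssim\sqrt\varepsilon$.

Let $\tau\in I$ and $r=\|a-a^\circ\|_\tau$. For $F\in\mathcal F$, write
$$m_F(a,\tau)=\hat{\mathbb E}[\ell'(M)F]=-\tfrac12\hat{\mathbb E}F+\hat{\mathbb E}\big[(\ell'(M)+\tfrac12)F\big].$$
On $I$ we have $|\mathbb EF|\lesssim\varepsilon\delta$, and $|M|\lesssim\delta$ at $a=a^\circ$. Since $\ell'$ is bounded and Lipschitz, Lemma 1(a)–(c) gives
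$$|m_F(a^\circ,\tau^\circ)|\lesssim\delta,\qquad|m_F(a^\circ,\tau)-m_F(a^\circ,\tau^\circ)|\lesssim\varepsilon^{1/8}\delta,$$
$$|m_F(a,\tau)-m_F(a^\circ,\tau)|\lesssim\min\{r,1\}.$$
Insert these bounds into (3), and use Lemma 7 and the AM–GM inequality:
$$Z(a,\tau)\le Z(a^\circ,\tau^\circ)+\tilde O\big(\varepsilon^{1/8}\delta^2+\delta r+\psi(r)\big)\le-\Lambda^{-C}\delta^2+\tilde O(\psi(r)).\tag{11}$$
The same bounds, together with $\nabla_aL(a^\circ,\tau^\circ)=0$, give
$$|\langle a-a^\circ,\nabla_aL(a^\circ,\tau)\rangle|\lesssim\varepsilon^{1/8}\delta r,\qquad|\nabla_aL(a,\tau)|^2\lesssim G^2\big(\psi(r)+\varepsilon^{1/4}\delta^2\big).$$
On $I$ we have $\eta_tG^2\le\eta\varepsilon^2N^2\le\varepsilon^2$. So (4) and Lemma 3(a) yield
$$\Delta|a-a^\circ|^2\le\eta_t\big(-\Lambda^{-C}\psi(r)+\tilde O(\varepsilon^{1/4}\delta^2)\big).\tag{12}$$
By (11) and (12), the function
$$\Phi=\tau+\varepsilon^{-1/8}|a-a^\circ|^2$$
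decreases by $\gtrsim\eta_t/n$ in every step that starts in $I$.

Steps have length $\tilde O(\varepsilon)$, so GD cannot jump over $I$. Whenever it enters $I$ from the left, $\Phi\le\tau^\circ+\tilde O(\varepsilon^{3/8})$. Throughout that visit, $\tau\le\Phi<\tau^\circ+\varepsilon^{1/4}$. So GD can leave $I$ only to the left. ∎

## D Proofs for the learning regime

Fix $\alpha>0$, and let $m=\lambda-\sqrt{2\Lambda}\to\infty$. Call $\theta$ *admissible* if $|u|,|w|\le1$ and $-1\le\tau\le\sqrt{2\Lambda}+3$.

Suppose $\theta$ is admissible and $\mathrm{err}(\theta)\ge\alpha$. Then $\mathbb E|\ell'(M)|\ge\alpha/2$. Since $q(z)\ge z-|\tau|$ and $\mathbb P(z_1\le|\tau|)=o(1)$, we obtain
$$\nu\ge\tfrac\alpha2(m-3)-1\to\infty,\qquad\tfrac\alpha4\le\nu'\le1.\tag{13}$$

### D.1 The signal takes over

**Lemma 9** (progress). *Suppose that $\tau_j\ge0$, and that $\bar G=G_j$ satisfies $1/(2\varepsilon)\le\bar G\le\varepsilon n$ and $\eta\bar G\le\varepsilon/2$. If $\theta_j,\dots,\theta_t$ are admissible and have test error at least $\alpha$, then*
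$$\tau_k\ge\tau_j-1/\Lambda\quad(j\le k\le t+1),\qquad\sum_{k=j}^t\eta_k\lesssim\bar G.$$

*Proof.* Choose $\beta=\Lambda^{-C}/\bar G$ so that $B\beta\le1/\Lambda$ whenever $G\le2\bar G$. Define
$$\Psi=\tau+\tfrac{c_0}2(w+\beta)_+^2.$$
We first show that $\Delta\Psi\gtrsim\eta_k\beta$ whenever $G_k\le2\bar G$.

Let $A=\mathbb E[\ell'(M)yuS']\ge0$ and $p=|u|G$. By the convexity of $\Psi$ and Lemmas 1(b) and 2,
$$\frac{\Delta\Psi}{\eta_k}\ge\Big[B'w^2-\tfrac{c_0}2(w+\beta)_+Bw\Big]+\Big[\tfrac{c_0}2(w+\beta)_+\nu-\nu'w\Big]+\Big[A-\tilde O\big(\tfrac p{\sqrt n}\big)\Big]-\tilde O(\sqrt\varepsilon)(|w|+\beta).$$

*The first bracket* is at least $-c_0B\beta^2/8\ge-\beta/\Lambda$, because $B'\ge c_0B$.

*The second bracket* is at least $\frac\alpha{12}(|w|+\beta)$. For $w\le-\beta/2$, this follows from $\nu'\ge\alpha/4$. Otherwise it follows from $w+\beta\ge(|w|+\beta)/3$ and (13).

*The third bracket* is at least $-\tilde O(\varepsilon^{1/4})(|w|+\beta)$. This is clear if $p\le\varepsilon^{-1/4}(|w|+\beta)\sqrt{\bar G}$, so suppose that $p$ is larger. Then $\min\{p,1\}\gtrsim\varepsilon^{-3/4}n^{-1/2}$. With probability at least $\frac12$, a fresh sample has $S,S'\gtrsim G$ and $|Q|\lesssim\sqrt G$. The lower bounds come from concentration when $G\ge\Lambda^C$, and from the signal coordinate otherwise. On this event $|wQ|\le|u|S/2$. Hence
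$$A=\tfrac12\mathbb E\big[|u|S'\big(\ell'(wQ+|u|S)-\ell'(wQ-|u|S)\big)\big]\gtrsim p\min\{p,1\},$$
and the bracket is nonnegative.

Adding these estimates gives $\Delta\Psi\gtrsim\eta_k\beta$.

Now suppose that step $k$ is the first to take $\tau$ below $\tau_j-1/\Lambda$. Steps have length $\tilde O(\varepsilon)$, so $\tau_k\le\tau_j-1/(2\Lambda)$ and $G_k\ge\bar G$. This step lowers $\tau$, so it is quiet by Lemma 3(c). Thus $w_k^2\le2\varepsilon$, and $\Psi_k<\tau_j\le\Psi_j$. This contradicts the increase of $\Psi$ up to time $k$.

Therefore $G\le2\bar G$ throughout. Since $|\Psi|=O(\Lambda)$, summing the increments gives $\sum_k\eta_k\lesssim1/\beta\lesssim\bar G$. ∎

### D.2 Proof of Theorem 2

Work on the event of Proposition 6, and suppose that $\mathrm{err}(\theta_t)\ge\alpha$ for all $t\le T$. We show that $T\lesssim\varepsilon^{-1/2}N/\eta$. Since $\alpha$ is arbitrary, this proves the theorem. All times below are restricted to $t\le T$.

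***Up to $t_1$.*** By Proposition 6, $t_1\lesssim1/\eta$. At that time,
$$\tau_{t_1}\ge0,\qquad1/\varepsilon\le G_{t_1}\le\varepsilon^{-1/2}N\le\varepsilon n,\qquad\eta G_{t_1}\le\varepsilon^5.$$

***From $t_1$ to $t_2$.*** Apply Lemmas 4 and 9 together, by induction on $t$. Lemma 9 keeps $G_t\le2G_{t_1}$, so that $\eta_tG_t\le\varepsilon$. Lemma 4 then keeps the iterates admissible. The step sizes in this phase sum to $\lesssim G_{t_1}$. At its end, $|a_{t_2}|\lesssim\varepsilon^{1/4}$ and $1/(2\varepsilon)\le G_{t_2}<1/\varepsilon$.

***After $t_2$.*** As long as the iterates are admissible, Lemma 9 with $j=t_2$ gives
$$G_t\le2/\varepsilon,\qquad\sum_{k=t_2}^t\eta_k\lesssim1/\varepsilon.\tag{14}$$
In particular, $\tau_t>0$. We check that none of the other constraints of admissibility can fail.

*The weight $u$.* By Lemmas 1(b) and 2, $\operatorname{sgn}(u)\,\partial_uL\ge-\tilde O(G/\sqrt n)\ge-\tilde O(\varepsilon^2)$. Hence
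$$|u_{k+1}|\le\max\{|u_k|+\tilde O(\varepsilon^2\eta_k),\ \tilde O(\varepsilon)\}.$$
By (14), $|u|\lesssim\varepsilon^{1/4}$ throughout.

*The weight $w$.* We claim that $|M|\to\infty$ in probability, uniformly over iterates with $|w|\ge\frac14$. Let $V=(d-1)\mathbb Eq(\xi)^2$.

- Suppose $V\ge m$, and condition on $y$ and $z_1$. The noise terms $yus+wq$ have variance at least $w^2\mathbb Eq^2$, and third absolute moment $O(\mathbb Eq^2)$. The Berry–Esseen theorem gives $\mathbb P(|M|\le x)=O((1+x)/\sqrt m)$.
- Suppose $V<m$. Then $G\lesssim1$, so $uS\to0$ in probability. By Chebyshev's inequality, $Q\ge m/2$ with probability $1-o(1)$.

This proves the claim. The inequality $x\ell'(x)\ge|\ell'(x)|-O(e^{-|x|/2})$ now gives $\mathbb E[M\ell'(M)]\ge\alpha/4$. By Lemma 1(b), $X+Y\ge\alpha/4-\tilde O(\varepsilon^2)$. Also $\eta|\nabla_aL|^2\lesssim\varepsilon^{10}$. So $|a|$ decreases whenever $|w|\ge\frac14$, and therefore $|a|\le\frac12$ throughout.

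*The threshold.* For $\tau\ge\sqrt{2\Lambda}+1$, we have $B=o(1)$ and $\mathbb ES'\le1+o(1)$. Since $|Q'|\le S'$, Lemma 1(b) gives $|Z|\le3$. By (13), $-\partial_wL\to\infty$. Thus $\Delta w\ge10|\Delta\tau|$ in this range. To cross from $\sqrt{2\Lambda}+1$ to $\sqrt{2\Lambda}+2$, GD would have to increase $w$ by more than $2$, which is impossible.

The iterates therefore stay admissible, and (14) holds up to time $T$. Adding the three phases and the warm-up gives
$$T\lesssim t_{\rm w}+\frac{1+G_{t_1}+1/\varepsilon}{\eta}\lesssim\frac{\varepsilon^{-1/2}N}{\eta}.\qquad∎$$
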